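\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Off-Policy Evaluation with Irregularly-Spaced Observation Times: A Second-Moment Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lu, Yang and Bandyopadhyay (2024) estimate the value of a dynamic policy under irregular, outcome-dependent decision times by solving an empirical Bellman equation over a spline space. Their main theorem asserts asymptotic normality as either the number or the length of the trajectories diverges. Its proof rests on spectral-norm concentration for dependent random matrices. We give a short proof that uses instead one elementary variance inequality, applied three times. The argument removes a logarithm from the condition on the spline dimension and needs no bounds on the initial, invariant or reference density. We also make explicit a condition on conditional variances that is tacit in the original theorem, and show by example that the theorem fails without it.
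\end{abstract}

\section{Introduction}

Off-policy evaluation aims to learn the value of a dynamic policy from data collected under another policy. When there are many decision stages, a standard method expands the action-value function in a linear basis and solves a sample version of the Bellman equation \citep{BB96}. \citet{Shi22} established asymptotic normality of the resulting value estimator when the basis grows with the sample. \citet{Chen24} extended the method to decisions made at random times, such as clinic visits initiated by patients, where each discount factor is random and may be correlated with the next state.

This paper concerns the basic limit theorem of that extension, Theorem 1 of \citet{Chen24}, on whose proof their results for Cox-model variants of the estimator are built. The estimator solves a linear system whose random matrix $\Dh$ is computed from $N$ transitions and $L$ splines per action. The existing proof is an outline that refers to the appendix of \citet{Shi22} for its main estimates. Chief among them is the spectral-norm bound
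\[
\|\Dh-D\|_2=O_p\{(L/N)^{1/2}\log N\},\qquad D=E\Dh,
\]
which is accompanied by eigenvalue bounds for the empirical Gram matrix. These estimates require $\beta$-mixing calculations for matrix-valued sums and exponential inequalities for random matrices \citep{Tropp12,CC15}.

Our first contribution is a proof that needs none of these estimates. The error $\Dh-D$ matters in two places. To invert $\Dh$, we need it only to tend to zero, and its Frobenius norm, of order $L/N^{1/2}$, already does. To linearize the value estimator, we need the sharper order $(L/N)^{1/2}$, but only for the product of $\Dh-D$ with \emph{one deterministic vector}. Both are variance calculations. The same variance inequality then verifies the hypothesis of the martingale central limit theorem.

Our second contribution is a sharper statement. The condition $L=o(N^{1/2}/\log N)$ becomes $L=o(N^{1/2})$. Evaluating the Bellman matrix at the constant function bounds the asymptotic variance from below, which lets us drop the density conditions and simplify the undersmoothing condition. We also identify a condition on second moments that the original statement leaves implicit.

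Several ingredients have earlier sources. The smoothness argument for the action-value function, the lower bound on $D$, and the arrangement of the trajectories into one martingale follow \citet{Shi22}. Frobenius-norm control of a design matrix is classical in series regression \citep{Newey97}. The deterministic vector plays the role of a sieve Riesz representer \citep{CLS14}. It also appears in the linear weights of \citet{UHJ20} and in the directional error bounds of \citet{AHKJ26}, who treat independent transitions and an exactly linear model using matrix concentration. The variance inequality is the covariance argument of \citet{Doob53} and \citet{Ibr62}, and we include its proof. What is new here is that these elementary tools suffice for the whole range of $L$ in the theorem.

Section \ref{sec:model} sets up the model. Section \ref{sec:ope} defines the estimator, states the theorem and compares it with the original, and Section \ref{sec:disc} discusses its scope. Complete proofs are in the Supplementary Material.

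\section{Markovian decision process with random gap times}\label{sec:model}

\subsection{Notations and value functions}

Decisions occur at times $0=T_0<T_1<\cdots$. At $T_k$ one sees a state $S_k\in\mathbb R^d$ and the gap time $X_k=T_k-T_{k-1}$, with $X_0$ given. An action $A_k\in\{0,\ldots,m-1\}$ follows, and its reward $R_{k+1}$ is recorded at $T_{k+1}$. Let $Y_k\in[0,1]^{d+1}$ be the pair $(S_k,X_k)$ after a fixed one-to-one change of scale. Thus $X_k=x(Y_k)$ for a measurable function $x$ that is positive almost everywhere. Put $W_k=(Y_k,A_k)$ and $\cF_k=\sigma(W_0,R_1,W_1,\ldots,R_k,W_k)$.

Under a policy $\pi$, the action $A_k$ has distribution $\pi(\cdot|Y_k)$ given all that precedes it. For $0<\gamma<1$ and a reference distribution $\cG$ on the cube, define
\begin{gather*}
Q^\pi(w)=E^\pi\Big[\sum_{j>k}\gamma^{T_j-T_k}R_j\,\Big|\,W_k=w\Big],\\
V^\pi(y)=\sum_a\pi(a|y)Q^\pi(y,a),\qquad V^\pi(\cG)=\int V^\pi\dd\cG .
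\end{gather*}
The data are $n$ independent and identically distributed trajectories generated by a behavior policy $b$, from an arbitrary initial distribution. The $i$th is observed for a nonrandom number $K_i$ of transitions. Limits are taken as $N=\sum_iK_i\to\infty$. For an array $F=(F_{i,k})$, write
\[
\Eh F=\frac1N\sum_{i=1}^n\sum_{k=0}^{K_i-1}F_{i,k},\qquad \Eb F=E(\Eh F).
\]
We omit the index $i$ when discussing one trajectory. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The letter $C$ denotes constants that do not depend on $n$, the $K_i$, $L$ or $\cG$.

\subsection{Assumptions}

We number the assumptions as \citet{Chen24} do. The functions $q$ and $r$ below are the same under every policy.
\begin{itemize}
\item[(A1)] Given $\cF_k$, the vector $Y_{k+1}$ has Lebesgue density $q(\cdot|W_k)$.
\item[(A2)] $E(R_{k+1}|\cF_k,Y_{k+1})=r(W_k,Y_{k+1})$ for a bounded function $r$.
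\item[(A3)] Let $\bar r(w)=\int\gamma^{x(y')}r(w,y')q(y'|w)\dd y'$. There are $p,c>0$ such that $\bar r(\cdot,a)$ and $q(y'|\cdot,a)$ have $p$-H\"older norm at most $c$ for all $a$ and $y'$.
\item[(A4)] The transition kernel $P$ of the Markov chain $\{Y_k\}$ under $b$ has an invariant distribution $\mu$.
\end{itemize}
If $s$ is the largest integer strictly below $p$, the $p$-H\"older norm is the maximum of the supremum norms of the derivatives of orders $0,\ldots,s$ and the $(p-s)$-H\"older constants of those of order $s$. In particular, $q\le c$.

{\it Remark 1.} We follow the conventions of \citet{Shi22}, on which the original proof relies. The history includes past rewards, H\"older continuity is meant in the above uniform sense, and the domain is a cube. A domain of finite volume is in any case forced by the original (A4), which bounds a probability density away from zero. The change of scale leaves the gap times themselves free to be unbounded.

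\section{Policy evaluation based on cumulative reward}\label{sec:ope}

\subsection{Utilizing the Bellman equation}

\begin{lemma}\label{lem:Q}
Suppose (A1)--(A3) hold and the rewards are uniformly bounded. Then $Q^\pi$ is well defined and does not depend on $k$, and each $Q^\pi(\cdot,a)$ has finite $p$-H\"older norm. The residuals
\[
\phi_k=\gamma^{X_{k+1}}\{R_{k+1}+V^\pi(Y_{k+1})\}-Q^\pi(W_k)
\]
satisfy $|\phi_k|\le C$ and $E(\phi_k|\cF_k)=0$.
\end{lemma}

Let $B_1,\ldots,B_L$ be tensor-product B-splines of fixed degree at least $s$, with nonrandom knots whose spacings are of order $L^{-1/(d+1)}$. We use two textbook facts (\citealp[Chapter 12]{Sch07}; \citealp[Section 2.2]{Huang98}):
\begin{itemize}
\item[(B1)] $B_l\ge0$, $\sum_lB_l=1$ and $\int B_l\le C/L$.
\item[(B2)] A function of $p$-H\"older norm $M$ is within $CML^{-p/(d+1)}$ of the span of the $B_l$ in the supremum norm.
\end{itemize}
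Let $\xi(y,a)\in\mathbb R^{mL}$ have $L^{1/2}\{B_1(y),\ldots,B_L(y)\}^\top$ in block $a$ and zeros elsewhere. The factor $L^{1/2}$ is the usual normalization and does not affect the value estimator. Define
\begin{gather*}
\zeta(y)=\sum_a\pi(a|y)\xi(y,a),\qquad \zeta_{\cG}=\int\zeta\dd\cG,\\
\xi_k=\xi(W_k),\qquad \psi_k=\xi_k-\gamma^{X_{k+1}}\zeta(Y_{k+1}).
\end{gather*}
The estimator of \citet{Chen24} is
\[
\widehat V^\pi(\cG)=\zeta_{\cG}^\top\widehat\theta,\qquad
\widehat\theta=\Dh^{-1}\frac1N\sum_{i,k}\xi_{i,k}\gamma^{X_{i,k+1}}R_{i,k+1},\qquad
\Dh=\Eh(\xi\psi^\top),
\]
with an arbitrary value when $\Dh$ is singular.

\subsection{Asymptotic properties}

Put $u_k=E\{\gamma^{X_{k+1}}\zeta(Y_{k+1})|W_k\}$ and $\omega_k(w)=E(\phi_k^2|W_k=w)$. Write $\|\cdot\|_{TV}$ for the total variation distance, normalized to be at most one.
\begin{itemize}
\item[(A5)] $\lambda_{\min}\{\Eb(\xi\xi^\top-uu^\top)\}\ge\bar c$ for a constant $\bar c>0$.
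\item[(A6)] Either $\max_iK_i$ stays bounded, or $\|P^j(y,\cdot)-\mu\|_{TV}\to0$ as $j\to\infty$ for Lebesgue-almost every $y$.
\item[(A7)] Either (i) $E(\phi_k^2|\cF_k)=\omega_k(W_k)$ for all $k$, or (ii) $\max_iK_i/N\to0$.
\end{itemize}
The normalizing variance, denoted $\sigma^2_{\pi,\cG,1}$ in the original, is
\[
\sigma^2=\zeta_{\cG}^\top D^{-1}\,\Eb(\xi\xi^\top\phi^2)\,D^{-\top}\zeta_{\cG},\qquad D=\Eb(\xi\psi^\top).
\]

\begin{theorem}\label{thm}
Let (A1)--(A6) hold, with $L=o(N^{1/2})$ and $L^{2p/(d+1)}/N\to\infty$. Let $|R_{k+1}|\le c_R$ and $\omega_k\ge c_R^{-1}$ for all $k$ and some constant $c_R$. Then $D$ is invertible, $\Dh$ is invertible with probability tending to one, and for every $\cG$ we have $\sigma^2\ge c_R^{-1}$ and
\begin{equation}\label{eq:lin}
N^{1/2}\sigma^{-1}\{\widehat V^\pi(\cG)-V^\pi(\cG)\}
=N^{1/2}\sigma^{-1}\zeta_{\cG}^\top D^{-1}\Eh(\xi\phi)+o_p(1).
\end{equation}
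Under (A7), it follows that
\[
N^{1/2}\sigma^{-1}\{\widehat V^\pi(\cG)-V^\pi(\cG)\}\stackrel{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

{\it Remark 2.} The original theorem assumes $L=o(N^{1/2}/\log N)$ and $L^{2p/(d+1)}\gg N(1+\|\zeta_{\cG}\|^{-2})$, which imply our growth conditions. Its (A4) adds upper and lower density bounds, and its (A6) requires geometric ergodicity. Its (A5) consists of two inequalities, and ours is the second, averaged over the trajectories: its vector $\bar u_\pi(W_k)$ equals $u_k$ by iterated conditioning. Theorem \ref{thm} covers deterministic and stochastic policies, unequal lengths $K_i$, and point masses $\cG$.

{\it Remark 3.} Condition (A7) is not displayed in the original. There a function $\omega_\pi=\omega_0$ is defined, and the proof treats it as the conditional variance of the residual at every stage. For a martingale argument this is (A7)(i), which holds, for example, if the reward is a function of $(W_k,Y_{k+1})$ and fresh independent noise. Alternative (ii) dispenses with (i) when no trajectory dominates the sample; for equal lengths it just says $n\to\infty$. Some such condition is necessary, because (A2) restricts only conditional means. Section \ref{sec:ex} gives a process that meets every printed hypothesis of the original theorem and has a non-normal limit.

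The proof also justifies the usual standard error. Let $\widehat\sigma^2$ be obtained from $\sigma^2$ on replacing $D$, $\Eb$ and $\phi_k$ by $\Dh$, $\Eh$ and $\widehat\phi_k=\gamma^{X_{k+1}}R_{k+1}-\psi_k^\top\widehat\theta$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm}, including (A7), $\widehat\sigma/\sigma\stackrel{p}{\to}1$.
\end{corollary}

\section{Discussion}\label{sec:disc}

In the range $L=o(N^{1/2})$, inference for a policy value needs only second moments of the empirical Bellman matrix. For larger $L$ our Frobenius bound no longer tends to zero, and other tools would be needed. Theorems 2 and 3 of \citet{Chen24} concern different estimators, obtained by inserting a fitted Cox model for the gap times into the linear system. They require, in addition, an analysis of that fit, and we make no claim about them.

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

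Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:ex} the example announced in Remark 3. Besides (B1) and (B2), the proof of Theorem \ref{thm} quotes the martingale central limit theorem in the following form \citep[Theorem 35.12]{Bill95}. Suppose each row of a triangular array is a martingale difference sequence, the entries of the rows are bounded by constants tending to zero, and the row sums of conditional variances tend to one in probability. Then the row sums converge in distribution to $\mathcal N(0,1)$.

\section{Proofs for lemmas and theorems}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:Q}}

For bounded $f$, set
\[
\cT f(w)=\int\gamma^{x(y')}\sum_a\pi(a|y')f(y',a)\,q(y'|w)\dd y' .
\]
Choose $x_0>0$ so that $\{y:x(y)\le x_0\}$ has volume at most $1/(2c)$. Since $q\le c$, the next gap exceeds $x_0$ with conditional probability at least $1/2$. Hence $\|\cT f\|_\infty\le\kappa\|f\|_\infty$, where $\kappa=(1+\gamma^{x_0})/2<1$.

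By (A1), (A2) and induction on $j$,
\[
E^\pi(\gamma^{T_{k+j+1}-T_k}R_{k+j+1}|\cF_k)=\cT^j\bar r(W_k),\qquad
E^\pi(\gamma^{T_{k+j}-T_k}|\cF_k)\le\kappa^j .
\]
The second relation permits summation of the first. Thus $Q^\pi=\sum_{j\ge0}\cT^j\bar r$ is bounded, is free of $k$, and satisfies $Q^\pi=\bar r+\cT Q^\pi$. This equation says that $E(\phi_k|\cF_k)=0$. Finally, $\cT Q^\pi(\cdot,a)$ is an integral of the functions $q(y'|\cdot,a)$ over the unit cube, with weights bounded by $\|Q^\pi\|_\infty$. Differentiating under the integral shows that $Q^\pi(\cdot,a)$ has $p$-H\"older norm at most $c+c\|Q^\pi\|_\infty$. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{thm} and Corollary \ref{cor}}

Ergodicity enters only through the next lemma, which is proved in Section \ref{sec:var}.

\medskip\noindent
{\bf Lemma A.1.} {\it Assume (A1), (A3), (A4) and (A6). Let $F_{i,k}=f_k(W_{i,k},Y_{i,k+1})$, where the $f_k$ are bounded measurable maps into a Euclidean space. Then
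\[
E\|\Eh F-\Eb F\|^2\le CN^{-1}\,\Eb\|F\|^2,
\]
where $C$ depends neither on the $f_k$ nor on the dimension of that space.}

\medskip\noindent
{\bf Proof of Theorem \ref{thm}.}
By (B1), $\|\xi_k\|^2\le L$ and $\|\psi_k\|^2\le4L$. List the pairs $(i,k)$ in lexicographic order, and attach to $(i,k)$ the $\sigma$-field generated by $\cF_{i,k}$ and the first $i-1$ trajectories. By Lemma \ref{lem:Q} and independence, the $\xi_{i,k}\phi_{i,k}$ are martingale differences in this order.

\medskip\noindent
{\it Step 1. The matrix $D$ and the variance $\sigma^2$.}
Conditioning on $W_k$ and using $t^2-tt'\ge(t^2-t'^2)/2$, we obtain from (A5)
\begin{equation}\label{eq:coer}
v^\top Dv=\Eb\{(v^\top\xi)^2-(v^\top\xi)(v^\top u)\}\ge\tfrac12\bar c\|v\|^2\qquad\text{for all }v.
\end{equation}
So $D$ is invertible. With $\beta=D^{-\top}\zeta_{\cG}$, we have
$\sigma^2=\Eb\{(\beta^\top\xi)^2\phi^2\}\ge c_R^{-1}\Eb\{(\beta^\top\xi)^2\}$.
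The vector $e=L^{-1/2}(1,\ldots,1)^\top$ represents the constant function, in that $\xi^\top e\equiv1$. Hence $\psi_k^\top e=1-\gamma^{X_{k+1}}\in[0,1]$ and
\[
1=\zeta_{\cG}^\top e=\beta^\top De=\Eb\{(\beta^\top\xi)(\psi^\top e)\}\le[\Eb\{(\beta^\top\xi)^2\}]^{1/2}\le c_R^{1/2}\sigma .
\]
Define the deterministic vector $\alpha=\beta/\sigma$ and the weights $h_{i,k}=\alpha^\top\xi_{i,k}$. Using (A5) once more,
\begin{equation}\label{eq:h}
\Eb(h^2\phi^2)=1,\qquad \bar c\|\alpha\|^2\le\Eb h^2\le c_R,\qquad h_{i,k}^2\le CL .
\end{equation}

\medskip\noindent
{\it Step 2. Two variance bounds.}
Apply Lemma A.1 to $\xi\psi^\top$, viewed as a vector, and to $h\psi$. Since $\|\xi\psi^\top\|_F^2\le4L^2$ and $\Eb\|h\psi\|^2\le4c_RL$,
\begin{equation}\label{eq:two}
E\|\Dh-D\|_F^2\le CL^2/N\to0,\qquad E\|(\Dh-D)^\top\alpha\|^2\le CL/N .
\end{equation}
By \eqref{eq:coer} and the first bound, with probability tending to one $v^\top\Dh v\ge\bar c\|v\|^2/4$ for all $v$, and so $\|\Dh^{-1}\|_2\le4/\bar c$. We work on this event.

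\medskip\noindent
{\it Step 3. Linearization.}
By Lemma \ref{lem:Q} and (B2), there is a $\theta^*$ with
\[
\delta:=\|Q^\pi-\xi^\top\theta^*\|_\infty\le CL^{-p/(d+1)}=o(N^{-1/2}).
\]
Then $\gamma^{X_{k+1}}R_{k+1}-\psi_k^\top\theta^*=\phi_k+\epsilon_k$ with $|\epsilon_k|\le2\delta$, and $\Delta=\widehat\theta-\theta^*$ solves
\begin{equation}\label{eq:normal}
\Dh\Delta=\Eh(\xi\phi)+\Eh(\xi\epsilon).
\end{equation}
Martingale differences are orthogonal, so $E\|\Eh(\xi\phi)\|^2\le CL/N$. Also $\|\Eh(\xi\epsilon)\|\le2\delta L^{1/2}$. Therefore $\|\Delta\|=O_p\{(L/N)^{1/2}\}$.

Now $\sigma^{-1}\zeta_{\cG}^\top\Delta=\alpha^\top D\Delta=\alpha^\top\Dh\Delta-\alpha^\top(\Dh-D)\Delta$. Substituting \eqref{eq:normal} gives the identity
\[
\frac{\widehat V^\pi(\cG)-V^\pi(\cG)}{\sigma}
=\Eh(h\phi)+\Eh(h\epsilon)-\alpha^\top(\Dh-D)\Delta+\frac{\zeta_{\cG}^\top\theta^*-V^\pi(\cG)}{\sigma}.
\]
On the right, the second term has mean absolute value at most $2c_R^{1/2}\delta$ by \eqref{eq:h}. The third is $O_p(L/N)$ by the second bound in \eqref{eq:two} and the bound on $\Delta$. The fourth is at most $c_R^{1/2}\delta$ in absolute value. All three are $o_p(N^{-1/2})$, which proves \eqref{eq:lin}.

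\medskip\noindent
{\it Step 4. Asymptotic normality.}
The leading term in \eqref{eq:lin} is the sum of the martingale differences $N^{-1/2}h_{i,k}\phi_{i,k}$, which are bounded by $C(L/N)^{1/2}\to0$. Their conditional variances add up to
\[
H=\Eh(h^2\nu),\qquad\text{where }\nu_{i,k}=E(\phi_{i,k}^2|\cF_{i,k})\le C.
\]
By \eqref{eq:h}, $EH=1$. It remains to show that $\Var H\to0$.

Under (A7)(i), $h_k^2\nu_k$ is a function of $W_k$. Lemma A.1 and \eqref{eq:h} give $\Var H\le CN^{-1}\Eb h^4\le CL/N\to0$.

Under (A7)(ii), we use the independence of the trajectories. For $l\ge1$, the bound $q\le c$, Jensen's inequality and (B1) give
\[
E(h_l^2|\cF_{l-1})\le c\sum_a\int\{\alpha^\top\xi(y,a)\}^2\dd y\le cL\sum_{a,j}\alpha_{a,j}^2\int B_j\le C .
\]
Thus $E(h_k^2h_l^2)\le CEh_k^2$ for $k<l$, while $Eh_k^4\le CL\,Eh_k^2$. Consequently
\[
\Var H\le\frac C{N^2}\sum_iE\Big\{\Big(\sum_kh_{i,k}^2\Big)^2\Big\}\le\frac{C(L+\max_iK_i)}N\,\Eb h^2\to0 .
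\]
In both cases the martingale central limit theorem completes the proof. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.}
Let $\widehat\alpha=\Dh^{-\top}\zeta_{\cG}/\sigma$ and $\widehat h=\widehat\alpha^\top\xi$, so that $\widehat\sigma^2/\sigma^2=\Eh(\widehat h^2\widehat\phi^2)$. We have
\[
\widehat\alpha-\alpha=-\Dh^{-\top}(\Dh-D)^\top\alpha,\qquad \widehat\phi-\phi=\epsilon-\psi^\top\Delta .
\]
By Steps 2 and 3, both $\widehat h-h$ and $\widehat\phi-\phi$ are $O_p(L/N^{1/2})=o_p(1)$, uniformly in $(i,k)$. As $\phi$ is bounded and $\Eh h^2=O_p(1)$, it follows that $\Eh\{(\widehat h\widehat\phi-h\phi)^2\}=o_p(1)$. Moreover, $\Eh(h^2\phi^2)-H$ is an average of martingale differences, with second moment at most $CN^{-1}\Eb h^4\le CL/N$. Since $H\stackrel{p}{\to}1$, the triangle inequality gives $\widehat\sigma/\sigma\stackrel{p}{\to}1$. \hfill$\blacksquare$

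\subsection{Proof of Lemma A.1}\label{sec:var}

Variances add over coordinates and over independent trajectories. It therefore suffices to show that $\Var(\sum_{k<K}F_k)\le C\sum_{k<K}EF_k^2$ for real $F_k$ on one trajectory. If the lengths are bounded, this is the Cauchy--Schwarz inequality.

Otherwise, let $\rho_j=\sup_{y,y'}\|P^j(y,\cdot)-P^j(y',\cdot)\|_{TV}$ be the contraction coefficient of \citet{Dob56}. It is the largest oscillation of $P^jg$ among functions $g$ of oscillation one, so $\rho_{j+j'}\le\rho_j\rho_{j'}$. Since $P(y,\cdot)$ has density at most $c$, (A6) and dominated convergence give
\[
\rho_{j+1}\le2c\int\|P^j(z,\cdot)-\mu\|_{TV}\dd z\to0 .
\]
Hence $\rho_j$ decays geometrically, and $\sum_{j\ge0}\rho_j^{1/2}<\infty$.

Fix $k<l$, and put $j=l-k-1$ and $g(y)=\sum_ab(a|y)\int f_l(y,a,z)q(z|y,a)\dd z$. By the Markov property, $g(Y_l)=E(F_l|Y_l)$ and $\Cov(F_k,F_l)=\Cov\{F_k,P^jg(Y_{k+1})\}$. The measure $|P^j(y,\cdot)-P^j(y',\cdot)|$ has mass at most $2\rho_j$ and is dominated by $P^j(y,\cdot)+P^j(y',\cdot)$. The Cauchy--Schwarz inequality for this measure yields
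\[
\{P^jg(y)-P^jg(y')\}^2\le2\rho_j\{P^j(g^2)(y)+P^j(g^2)(y')\}.
\]
Taking $y$ and $y'$ to be independent copies of $Y_{k+1}$, we get
\[
\Var\{P^jg(Y_{k+1})\}\le2\rho_jE\{g^2(Y_l)\}\le2\rho_jEF_l^2 .
\]
Therefore $|\Cov(F_k,F_l)|\le\rho_{l-k-1}^{1/2}(EF_k^2+EF_l^2)$. Summing over $k$ and $l$ proves the claim with $C=1+4\sum_{j\ge0}\rho_j^{1/2}$. \hfill$\blacksquare$

\section{An example concerning (A7)}\label{sec:ex}

Take $n=m=1$. Let the $Y_k$ be independent and uniform on the cube, let $X_k$ be the last coordinate of $Y_k$, and let $\cG$ be uniform. Set $R_k=U\eta_k$, where $U$ is uniform on $\{1,2\}$, each $\eta_k$ is uniform on $\{-1,1\}$, and all these variables are independent.

Here $q\equiv1$, $r\equiv0$, $Q^\pi\equiv0$ and $\omega_k\equiv E(U^2)E(\gamma^{2X_1})>0$. The original (A1)--(A4) and (A6) hold for every $p$, and the original growth conditions can be met once $p>d+1$. For (A5), the Cauchy--Schwarz inequality gives
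\[
(v^\top u_k)^2\le E(\gamma^{2X_1})\,E\{(v^\top\xi_k)^2\}.
\]
The same bound holds for $E(\gamma^{2X_1})\{E(v^\top\xi_k)\}^2$, the term subtracted in the other inequality of the original (A5). Both inequalities follow, because $E(\gamma^{2X_1})<1$ and the eigenvalues of the normalized B-spline Gram matrix $\int\xi\xi^\top$ are bounded away from zero \citep[see][]{CC15}.

The estimator is linear in the rewards. So $N^{1/2}\sigma^{-1}\{\widehat V^\pi(\cG)-V^\pi(\cG)\}$ equals $U/\{E(U^2)\}^{1/2}$ times the same statistic for the rewards $\eta_k$. The latter is independent of $U$, and it tends to $\mathcal N(0,1)$ by Theorem \ref{thm} with (A7)(i). The limit is thus an equal mixture of $\mathcal N(0,2/5)$ and $\mathcal N(0,8/5)$, which is not normal.

\begin{thebibliography}{99}

\bibitem[Amortila et al.(2026)]{AHKJ26}
Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

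\bibitem[Billingsley(1995)]{Bill95}
Billingsley, P. (1995). {\it Probability and Measure}, 3rd ed. Wiley.

\bibitem[Bradtke and Barto(1996)]{BB96}
Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. {\it Machine Learning} 22, 33--57.

\bibitem[Chen and Christensen(2015)]{CC15}
Chen, Xiaohong and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. {\it Journal of Econometrics} 188, 447--465.

\bibitem[Chen, Liao and Sun(2014)]{CLS14}
Chen, Xiaohong, Liao, Z. and Sun, Y. (2014). Sieve inference on possibly misspecified semi-nonparametric time series models. {\it Journal of Econometrics} 178, 639--658.

\bibitem[Chen et al.(2024)]{Chen24}
Chen, Xin, Lu, W., Yang, S. and Bandyopadhyay, D. (2024). Off-policy evaluation with irregularly-spaced, outcome-dependent observation times. arXiv:2409.09236.

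\bibitem[Dobrushin(1956)]{Dob56}
Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. I. {\it Theory of Probability and Its Applications} 1, 65--80.

\bibitem[Doob(1953)]{Doob53}
Doob, J. L. (1953). {\it Stochastic Processes}. Wiley.

\bibitem[Huang(1998)]{Huang98}
Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. {\it Annals of Statistics} 26, 242--272.

\bibitem[Ibragimov(1962)]{Ibr62}
Ibragimov, I. A. (1962). Some limit theorems for stationary processes. {\it Theory of Probability and Its Applications} 7, 349--382.

\bibitem[Newey(1997)]{Newey97}
Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. {\it Journal of Econometrics} 79, 147--168.

\bibitem[Schumaker(2007)]{Sch07}
Schumaker, L. L. (2007). {\it Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

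\bibitem[Shi et al.(2022)]{Shi22}
Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. {\it Journal of the Royal Statistical Society, Series B} 84, 765--793.

\bibitem[Tropp(2012)]{Tropp12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Uehara et al.(2020)]{UHJ20}
Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. In {\it Proceedings of the 37th International Conference on Machine Learning}. arXiv:1910.12809.

\end{thebibliography}

\end{document}
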